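# One Inequality for the Change-point Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the two main results of Harchaoui and Lévy-Leduc on the Lasso for piecewise constant signals. Each follows by inserting a suitable test vector in the first-order optimality inequality. A constant vector gives the non-asymptotic error bound, with the original tuning parameter, confidence level and constant. A fit of the noise on a circle gives consistency in mean. The error bound is false as printed for very small signals. We prove it outside this regime, which we locate up to a numerical factor, and we prove it for all signals when the penalty is doubled.

## 1 Introduction

A signal with few change-points has a sparse vector of increments, which can be estimated with the Lasso. Two results support this method in [5]. The first says that the estimated increments are consistent in mean. The second, which we regard as the main theorem, concerns $K^\star$ jumps bounded by $\beta_{\max}$ in Gaussian noise of variance $\sigma^2$. It asserts that, for $A>\sqrt2$ and $\lambda_n=A\sigma\sqrt{\log n/n}$,

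$$\|X(\hat\beta(\lambda_n)-\beta)\|_n^2\le 2A\sigma\beta_{\max}K^\star\sqrt{\frac{\log n}{n}} \tag{1}$$

with probability larger than $1-n^{1-A^2/2}$. The notation is recalled below.

The proof in [5] drops a factor 2 in front of the noise term, and the assertion is in fact false when $K^\star\beta_{\max}$ is small compared with $\lambda_n$. Some correction is therefore unavoidable. The textbook argument requires doubling the penalty. The available methods for keeping the original estimator and confidence level add either Gaussian concentration or a separate analysis of a projection of the noise.

We avoid both additions by comparing the estimator with a vertical translate of the true signal. The translation centers the noise. Centering halves the bound on the standard deviations of its partial sums, and this pays exactly for the missing factor 2.

Section 2 contains the proofs, which use no result from the Lasso literature. Section 3 gives the counterexample. Earlier work is discussed in Section 4, and Section 5 specifies what has been simplified.

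## 2 Theoretical approach

### 2.1 Framework

Let $n\ge2$; for $n=1$ the confidence level above is zero. We observe

$$Y=X\beta+\varepsilon\in\mathbb R^n,$$

where $X_{ij}=1$ if $i\ge j$ and $X_{ij}=0$ otherwise. The set $\mathcal A=\{j:\beta_j\ne0\}$ has at most $K^\star$ elements. The columns of $X$ are $x_1=\mathbf 1,x_2,\dots,x_n$. Its inverse $D$ is given by $(Dv)_1=v_1$ and $(Dv)_j=v_j-v_{j-1}$ for $j\ge2$. We write

$$\langle a,b\rangle_n=\frac1n\sum_i a_ib_i,\qquad \|a\|_n^2=\langle a,a\rangle_n,\qquad \bar a=\langle a,\mathbf 1\rangle_n,\qquad \|a\|_1=\sum_i|a_i|.$$

For $\lambda\ge0$, the estimator of [5] is

$$\hat\beta=\hat\beta(\lambda)=\operatorname*{Arg\,min}_{b}\ \big\{\|Y-Xb\|_n^2+\lambda\|b\|_1\big\}.$$

Equivalently, the error $u=X(\hat\beta-\beta)$ is the unique minimizer of

$$v\mapsto\|\varepsilon-v\|_n^2+P(v),\qquad\text{where } P(v)=\lambda\|\beta+Dv\|_1. \tag{2}$$

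Compare $u$ with $u+t(v-u)$ for $0<t<1$. By convexity of $P$,

$$0\le -2t\langle u-\varepsilon,u-v\rangle_n+t^2\|u-v\|_n^2+t\big(P(v)-P(u)\big).$$

Dividing by $t$ and letting $t\to0$ gives the classical inequality

$$2\langle u-\varepsilon,\,u-v\rangle_n\le P(v)-P(u)\qquad\text{for all }v\in\mathbb R^n. \tag{3}$$

It holds for any convex penalty and the corresponding minimizer.

### 2.2 Main results

We number the two propositions as in [5]. Their proofs are independent of each other. The first bounds the bias of the estimated jumps.

**Proposition 1.** *Let the $\varepsilon_i$ be i.i.d., integrable and centered. Then*

$$\|\mathbb E\hat\beta(\lambda)-\beta\|_n\le4\lambda\sqrt{n(K^\star+1)}.$$

*In particular, for fixed $K^\star$, the left-hand side tends to zero whenever $\lambda\sqrt n\to0$.*

*Proof.* Let $w$ minimize (2) with $P$ replaced by the circular penalty

$$Q(v)=\lambda|v_1-v_n|+\lambda\sum_{j=2}^n|v_j-v_{j-1}|.$$

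Adding the inequalities (3) for two noise vectors shows that $w$ is a 1-Lipschitz function of $\varepsilon$, so it is integrable. Both $Q$ and the law of $\varepsilon$ are invariant under cyclic shifts, so all the $\mathbb Ew_i$ are equal. Testing (3) for $Q$ at $w\pm\mathbf 1$ gives $\bar w=\bar\varepsilon$. Hence $\mathbb Ew=0$.

Put $d=u-w$ and $J=\mathcal A\setminus\{1\}$. Add (3) for $P$, tested at $w$, to (3) for $Q$, tested at $u$. The terms with $j\ge2$ and $j\notin J$ cancel in $P-Q$, so the triangle inequality gives

$$2\|d\|_n^2\le(P-Q)(w)-(P-Q)(u)\le2\lambda\Big(|d_1|+\sum_{j\in J}|d_j|\Big)+2\lambda\Big(|d_n|+\sum_{j\in J}|d_{j-1}|\Big).$$

Each of the last two brackets involves at most $K^\star+1$ coordinates, all distinct. By Cauchy–Schwarz, each is at most $\sqrt{n(K^\star+1)}\,\|d\|_n$. Thus $\|d\|_n\le2\lambda\sqrt{n(K^\star+1)}$. Finally, $\mathbb E\hat\beta-\beta=D\,\mathbb Eu=D\,\mathbb Ed$, and $\|Dv\|_n\le2\|v\|_n$ for every $v$. $\square$

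We now come to the main theorem. The jumps may have either sign, and no lower bound on the individual jumps is needed.

**Proposition 2.** *Let the $\varepsilon_i$ be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $|\beta_j|\le\beta_{\max}$ for all $j$. Let $A>\sqrt2$ and $\lambda_n=A\sigma\sqrt{\log n/n}$. Each of the following holds with probability larger than $1-n^{1-A^2/2}$:*

$$\text{(i)}\quad\|X(\hat\beta(\lambda_n)-\beta)\|_n^2\le\lambda_n\|\beta\|_1+\tfrac32\lambda_n^2,$$

$$\text{(ii)}\quad\|X(\hat\beta(2\lambda_n)-\beta)\|_n^2\le2\lambda_n\|\beta\|_1.$$

*Since $\|\beta\|_1\le K^\star\beta_{\max}$, part (i) gives (1) whenever $K^\star\beta_{\max}\ge\frac32\lambda_n$. Part (ii) gives the same bound for $\hat\beta(2\lambda_n)$ without this condition.*

*Proof.* Test (3) at $v=-c\mathbf 1$, where $c\in\mathbb R$. We have $P(v)\le\lambda\|\beta\|_1+\lambda|c|$ and $u=\sum_j(\hat\beta_j-\beta_j)x_j$. Therefore

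$$\|u\|_n^2-c\bar\varepsilon-\frac\lambda2|c|\ \le\ \sum_{j=1}^n(\hat\beta_j-\beta_j)\langle\varepsilon-c\mathbf 1,x_j\rangle_n+\frac\lambda2\big(\|\beta\|_1-\|\hat\beta\|_1\big)\ \le\ \lambda\|\beta\|_1, \tag{4}$$

where the second inequality holds as soon as $|\langle\varepsilon-c\mathbf 1,x_j\rangle_n|\le\lambda/2$ for all $j$.

A standard Gaussian variable $Z$ satisfies $\mathbb P(|Z|>z)<e^{-z^2/2}$ for $z>0$. So, for any fixed vectors $a_1,\dots,a_n$ with $\|a_j\|_n\le1$, the event

$$\mathcal E=\Big\{\max_j|\langle\varepsilon,a_j\rangle_n|\le\lambda_n\Big\}$$

has probability larger than $1-n\cdot n^{-A^2/2}$.

For (i), take $a_1=\mathbf 1$ and, for $j\ge2$, take $a_j=2(x_j-\bar x_j\mathbf 1)$, which has $\|a_j\|_n^2=4\bar x_j(1-\bar x_j)\le1$. The product $\langle\varepsilon-\bar\varepsilon\mathbf 1,x_j\rangle_n$ equals $0$ for $j=1$ and $\frac12\langle\varepsilon,a_j\rangle_n$ otherwise. On $\mathcal E$, we may thus apply (4) with $\lambda=\lambda_n$ and $c=\bar\varepsilon$, and $|\bar\varepsilon|\le\lambda_n$ gives the claim.

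For (ii), take $a_j=x_j$ and apply (4) on $\mathcal E$ with $\lambda=2\lambda_n$ and $c=0$. $\square$

For fixed $A$, $\sigma$, $K^\star\ge1$ and $\beta_{\max}>0$, the condition $K^\star\beta_{\max}\ge\frac32\lambda_n$ holds for all large $n$. Part (ii) yields the statement of [5] for all signals if the squared loss in the criterion is given the customary factor $1/2$.

## 3 A counterexample for small signals

The next proposition shows that the condition $K^\star\beta_{\max}\ge\frac32\lambda_n$ cannot be removed. Moreover, $3/2$ cannot be replaced by any number below $1/8$.

**Proposition 3.** *In the setting of Proposition 2, fix $n\ge2$ and $0<\kappa<1/8$. For all sufficiently large $A$, and every signal with $K^\star\beta_{\max}\le\kappa\lambda_n$, inequality (1) fails with probability larger than $n^{1-A^2/2}$.*

*Proof.* Testing (3) at $v=u\pm\mathbf 1$ with $\lambda=\lambda_n$ gives $|\bar u-\bar\varepsilon|\le\lambda_n/2$. Hence

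$$\|u\|_n\ge|\bar u|\ge|\bar\varepsilon|-\lambda_n/2.$$

On the other hand, (1) implies $\|u\|_n\le\sqrt{2\kappa}\,\lambda_n$. So (1) fails whenever $|\bar\varepsilon|>\theta\lambda_n$, where $\theta=\frac12+\sqrt{2\kappa}<1$. As $A\to\infty$, this event has probability

$$\mathbb P\big(|Z|>\theta A\sqrt{\log n}\big)=n^{-(\theta^2+o(1))A^2/2},$$

which eventually exceeds $n^{1-A^2/2}$. $\square$

As a toy example, take $n=2$, $A=4$, $\sigma=1$, $\beta=(0,\,0.02)$, $K^\star=1$ and $\beta_{\max}=0.03$. The assumptions of [5] hold, and we may take $\kappa=1/32$, so that $\theta=3/4$. The failure probability is at least $\mathbb P(|Z|>3\sqrt{\log2})>0.012$. The printed statement allows less than $2^{-7}<0.008$.

## 4 Discussion

Inequality (1) is a "slow rate" bound for the Lasso. The shortest proof of such a bound that we know compares the criterion at $\hat\beta$ and at $\beta$, and then applies Hölder's inequality; see [7] and [9]. This is the argument intended in [5]. Convexity improves its constant by a factor 2, as explained in [10] and [14].

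Part (ii) of Proposition 2 is this known bound with its known proof, and we claim no novelty for it. With $C=2A$, it also covers the formulation of the journal version [6], which we quote from memory: tuning parameter $C\sigma\sqrt{\log n/n}$ with $C>2\sqrt2$, and confidence level $1-n^{1-C^2/8}$.

The work closest to part (i) is that of Dalalyan, Hebiri and Lederer [3]. They show that the tuning parameter can be reduced by projecting the columns away from the span of a few of them. Our centered columns are the case where only $x_1$ is used. Centered noise also appears for total variation denoising with an unpenalized mean [8], where its partial sums form a discrete Brownian bridge [13]. Bellec and Tsybakov [1] separate the confidence level from the tuning parameter in another way, through Gaussian concentration. What we add is the test vector $-\bar\varepsilon\mathbf 1$, which performs the centering inside the optimality inequality, and the observation that this restores the constants of [5]. Rates faster than (1) are obtained in [3] and [11] by longer arguments involving the spacing of the jumps.

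For Proposition 1, the argument of [5] follows [12] and bounds the error of the Lasso applied to noiseless data. Since the estimator is nonlinear, that error need not equal $\mathbb E\hat\beta-\beta$. The circular comparison handles the expectation itself. Adding two optimality inequalities is a standard device of perturbation analysis [2], but we have not seen it used with the circular penalty to bound this bias. Pointwise asymptotic bias, for larger tuning parameters, is studied in [4].

## 5 Comparison with other proofs

Every proof of the error bound considered here uses optimality, Hölder's inequality and a Gaussian tail bound. Table 1 lists what else each one needs.

Table 1: Routes to an error bound at confidence level $1-n^{1-A^2/2}$

| Route | Estimator covered | Further ingredients |
|---|---|---|
| Comparison with $\beta$ [7], [10] | $\hat\beta(2\lambda_n)$, but not $\hat\beta(\lambda_n)$ | Union bound |
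| Concentration [1] | $\hat\beta(\lambda_n)$ | Maximal inequality to bound the median error, Lipschitz property of the fit, Gaussian concentration theorem |
| Projection [3] | $\hat\beta(\lambda_n)$ | Union bound, splitting of the noise, absorption of the projected part into the loss, chi-squared tail |
| Translation (Section 2) | Both | Union bound |

The simplification thus concerns the estimator that actually appears in (1). The textbook argument does not reach it at this confidence level. The two routes that do, which were designed for general regression, need additional steps. With the translated test vector, the deterministic part of the proof is the single display (4), and no term involving $u$ remains to be absorbed.

## 6 Conclusion and prospects

Inequality (3) gives consistency in mean, the error bound and the counterexample, according to the vector at which it is tested. The printed bound (1) holds when $K^\star\beta_{\max}/\lambda_n\ge3/2$ and can fail when this ratio is below $1/8$. We have not determined the exact threshold between these two values.
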